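# A query hierarchy for generalized budgeted submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized budgeted submodular maximization, one budget pays both for opening bins and for taking elements from them. When all costs are 1, the ratio $1-\frac1e-\epsilon$ can be reached by examining all sets of $1/\epsilon$ elements of each bin. We ask whether this exhaustive search can be avoided, and we determine the best ratio for every polynomial number of value queries.

There are explicit constants $\rho_1<\rho_2<\cdots$ converging to $1-\frac1e$ with the following property. On instances with $N$ admissible bin–element pairs, $\tilde O(N^p)$ queries suffice for the ratio $\rho_p-\epsilon$, while the ratio $\rho_p+\epsilon$ requires $\tilde\Omega(N^{p+1})$ queries, even with randomization. The first constant is $\rho_1=1-e^{-35/48}$. In particular, no polynomial number of queries attains $1-\frac1e$.

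If opening a bin costs at most $\lambda$ times as much as taking any of its elements, the optimal query exponent for the ratio $1-\frac1e-\epsilon$ is $(1+o(1))\frac{\lambda}{e\epsilon}$. Under Gap-ETH, an exponent of order $1/\epsilon$ is also needed in the running time for explicit coverage functions.

## 1 Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint within a factor $1-\frac1e$ [17], and this is optimal [7, 16]. The same factor is achievable under a knapsack constraint [10, 19]. In both problems, a nearly linear number of value queries gives $1-\frac1e-\epsilon$ for every fixed $\epsilon>0$ [2, 6, 12]. Thus a larger polynomial number of queries does not buy a better constant.

Cellinese, D'Angelo, Monaco and Velaj [3] introduced Generalized Budgeted Submodular Maximization (GBSM). Here an element $x$ can be selected only through an open bin $s$. Opening the bin costs $c(s)$, and taking $x$ from it costs $c(s,x)$. Their greedy algorithm has ratio $\frac12(1-e^{-\alpha})$ if it is supplied with an *$\alpha$-list*. This is a family of sets containing one whose marginal value per unit of cost is within a factor $\alpha$ of the best.

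They obtain $\alpha=1-\frac1e-\epsilon$ in general. When bins are cheap, and in particular for unit costs, they obtain $\alpha=1-\epsilon$ by listing all sets of at most $1/\epsilon$ elements. The unit-cost case is the non-stochastic adaptive seeding problem. For this case, Badanidiyuru et al. [1] had used the same enumeration to reach the ratio $1-\frac1e-\epsilon$.

In this paper we ask whether the enumeration is necessary. More precisely, *what is the best ratio that can be guaranteed with $N^p$ queries when bins are cheap?* We show that each additional power of $N$ gives a strictly better constant, and that fractional powers give nothing more.

A small example explains the first constant. Suppose that a bin hides, among many elements, four that are each worth $\frac14$ and together worth $1$. Taking them costs $5$. With subquadratically many queries, an algorithm may never detect two of them together. Then any $j$ elements it takes can be worth only $1-(3/4)^j$, at cost $j+1$. Its best choice is $j=2$, which gives a fraction
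$$\frac{7/16}{3}\Big/\frac15=\frac{35}{48}$$
of the optimal value per unit of cost. We prove that four is the worst number of hidden elements, and that this loss compounds with the loss of not knowing which bins to open.

### 1.1 Our results

Let $N$ be the number of pairs $(s,x)$ with finite cost. An instance is *$\lambda$-uniform* if every bin costs $\lambda$ and every finite association cost is $1$. The *unit-cost* case is $\lambda=1$. An instance is *$\lambda$-bounded* if $c(s)\le\lambda c(s,x)$ for all $s$ and $x$.

In Section 2 we define, for each $\lambda>0$, a strictly increasing sequence $\rho_p=1-e^{-\alpha_p}$. In Sections 3 and 4 we give a deterministic $(\rho_p-\epsilon)$-approximation for $\lambda$-uniform instances that uses $O(\epsilon^{-1}N^p\log N)$ queries. It applies to every budget when $\lambda=1$, and to all budgets above a constant otherwise.

In Section 5 we prove that the ratio $\rho_p+\epsilon$ needs $\Omega(N^{p+1}/\log^{p+2}N)$ queries. Hence, for unit costs, **every ratio strictly between $\rho_p$ and $\rho_{p+1}$ has query complexity $\tilde\Theta(N^{p+1})$**.

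| Queries | Supremum of achievable ratios, unit costs |
|---|---|
| $\tilde O(N)$ | $1-e^{-35/48}\approx0.5177$ |
| $\tilde O(N^2)$ | $1-e^{-198/245}\approx0.5543$ |
| $\tilde O(N^p)$, as $p\to\infty$ | $1-\frac1e-\frac{1+o(1)}{ep}$ |

In Section 6 we treat $\lambda$-bounded instances with arbitrary costs and budgets. We show that the optimal query exponent for the ratio $1-\frac1e-\epsilon$ is $(1+o(1))\frac{\lambda}{e\epsilon}$. In Section 7 we leave the oracle model and show, under Gap-ETH, that weighted coverage functions with unit costs require a running-time exponent of order $1/\epsilon$.

### 1.2 Related work

Besides [1, 3], the closest work is that of Nemhauser and Wolsey [16]. For a fixed cardinality bound $K$, they analyzed partial enumeration followed by the greedy algorithm, and proved it optimal for its order of queries. Our function $h_{p,K}$, the procedure of Section 4 and the hard function for a single bin come from their work. Their hierarchy collapses to $1-\frac1e$ as $K$ grows. With opening costs it survives for unbounded budgets, because the worst case consists of many bins that each contribute a bounded number of elements.

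For GBSM with unrestricted costs, Rubinstein, Seeman and Singer [18] proved hardness beyond $1-e^{-(1-1/e)}$, in the setting of adaptive seeding. That bound does not apply to cheap bins. For the knapsack constraint, which is the case $\lambda=0$, Jiang et al. [9] recently attained exactly $1-\frac1e$ with $O(n^2)$ queries on $n$ elements, and proved a deterministic lower bound of $\Omega(n^{4/3})$. Our results show that, for every fixed $\lambda>0$, this ratio needs superpolynomially many queries.

We use several known techniques. Decreasing thresholds are from [2], and the enumeration in Section 6 follows [10, 19]. Hiding the good bins is a symmetry argument [20], for which we use a truncated product similar to one of Li, Liu and Vondrák [13]. Two-level compositions of coverage instances appear in [11, 18]. The splitting of a formula into groups of clauses in Section 7 follows parameterized reductions such as [4, 14].

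## 2 Preliminaries

We are given elements $X$, bins $S$, nonnegative costs, a budget $k$, and a monotone submodular function $f$ with $f(\emptyset)=0$. A value query returns $f(A)$ for any set $A$, feasible or not.

We make one copy of $x$ for each bin $s$ with $c(s,x)<\infty$, and evaluate a set of copies on its originals. This preserves monotonicity, submodularity and the optimum. So we assume that $X$ is the disjoint union of sets $X_s$, that $|X|=N$, and that each element has one cost $c(x)$. Put
$$\bar c(A)=\sum_{x\in A}c(x),\qquad c(A)=\bar c(A)+\sum_{s:\,A\cap X_s\ne\emptyset}c(s).$$
The goal is to maximize $f(A)$ subject to $c(A)\le k$. We denote an optimal solution by $O$.

For a partial solution $A$, write $g(B)=f(A\cup B)-f(A)$, and call $R=f(O)-f(A)$ the *residual*. A *block* of bin $s$ is a nonempty subset of $X_s\setminus A$. We use two standard consequences of submodularity. The first is
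$$R\le\sum_{s\in S}g\big((O\cap X_s)\setminus A\big).\tag{1}$$
The second is that a uniformly random $i$-element subset $B$ of a set $T$ satisfies
$$\mathbb E\,g(B)\ge\frac{i}{|T|}\,g(T).\tag{2}$$

Fix $\lambda>0$ and an integer $p\ge1$, and let $q=p-1$. Hidden constants in query bounds may depend on $p$ and $\lambda$. For integers $1\le K\le p$, let $h_{p,K}(j)=\min\{j/K,1\}$. For $K>p$, let $\theta=1-\frac1{K-q}$ and
$$h_{p,K}(j)=\begin{cases}j/K&\text{if }0\le j\le p,\\[2pt]1-(1-q/K)\,\theta^{\,j-q}&\text{if }j\ge q.\end{cases}$$
The two expressions agree at $j=q$ and $j=p$, and
$$h_{p,K}(j+1)-h_{p,K}(j)=\theta^{\max\{j-q,0\}}/K.\tag{3}$$
Thus $h_{p,K}$ is nondecreasing and concave, and $h_{p,K}(j)\le j/K$. Our thresholds are defined by
$$a_{p,K}(j)=\frac{K+\lambda}{j+\lambda}\,h_{p,K}(j),\qquad \alpha_p=\inf_{K\ge1}\ \max_{j\ge1}\ a_{p,K}(j),\qquad\rho_p=1-e^{-\alpha_p}.$$

The maximum exists because $a_{p,K}(j)\to0$ as $j\to\infty$. Moreover, $a_{p,K}(j+1)$ is a weighted average of $a_{p,K}(j)$ and $(K+\lambda)(h_{p,K}(j+1)-h_{p,K}(j))$. By concavity, $a_{p,K}$ is therefore *unimodal*: once it fails to increase, it never increases again.

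**Lemma 1.** The following hold.

1. We have $1-\frac1e\le\alpha_p<1$, and the infimum is attained at some $K>p$.
2. There is an integer $J\ge\max\{p,2\}$ such that $\max_{j\le J}a_{p,K}(j)\ge\alpha_p$ for all $K$.
3. We have $\alpha_p<\alpha_{p+1}$.

*Proof.* If $K\le p$, then $\max_ja_{p,K}(j)=1$. If $K>p$, then $a_{p,K}(K)\ge1-\theta^{K-q}\ge1-\frac1e$. In this case also $a_{p,K}(j)<1$ for every $j$: use $h_{p,K}(j)\le j/K$ for $j<K$, and $h_{p,K}(j)<1$ for $j\ge K$.

Choose $j_1$ with $\frac{j_1}{j_1+\lambda}>\max_ja_{p,p+1}(j)$. By (3), $a_{p,K}(j_1)\to\frac{j_1}{j_1+\lambda}$ as $K\to\infty$. So $a_{p,K}(j_1)>\max_ja_{p,p+1}(j)$ for all but finitely many $K$. This proves the first two claims.

For the third, let $K>p+1$ attain $\alpha_{p+1}$. For $j>p$,
$$1-h_{p,K}(j)=\Big(1-\frac pK\Big)\Big(1-\frac1{K-p+1}\Big)^{j-p}>\Big(1-\frac pK\Big)\Big(1-\frac1{K-p}\Big)^{j-p}=1-h_{p+1,K}(j).$$
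For $j\le p$, we have $a_{p,K}(j)<a_{p+1,K}(p+1)$. Hence $\max_ja_{p,K}(j)<\alpha_{p+1}$. ∎

**Lemma 2.** Let $\lambda=1$. Then $\alpha_1=\frac{35}{48}$ and $\alpha_2=\frac{198}{245}$. Moreover, for every $p$ and every $K\ge2$, some $j$ with $2\le j\le\min\{K,J\}$ satisfies $a_{p,K}(j)\ge\alpha_p$.

*Proof.* The values of $a_{1,4}$ at $1,2,3$ are $\frac58,\frac{35}{48},\frac{185}{256}$, so its maximum is $\frac{35}{48}$. We also have $a_{1,2}(2)=\frac34$, $a_{1,3}(2)=\frac{20}{27}$ and $a_{1,5}(3)=\frac{183}{250}$, all larger than $\frac{35}{48}$. For $K\ge6$, we have $a_{1,K}(3)\ge\frac34(1-K^{-2})\ge\frac{35}{48}$.

The values of $a_{2,8}$ at $3,4,5$ are $\frac{45}{56},\frac{198}{245},\frac{543}{686}$, so its maximum is $\frac{198}{245}<0.809$. Direct substitution gives $a_{2,K}(3)>0.809$ for $3\le K\le7$, and $a_{2,K}(4)>0.809$ for $9\le K\le13$. For $K\ge14$, (3) gives $Kh_{2,K}(5)\ge5-\frac6{K-1}$, whence
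$$a_{2,K}(5)\ge\frac16\Big(5-\frac1K-\frac{12}{K(K-1)}\Big)>0.81.$$

For the last claim, $h_{p,K}(2)\ge\frac3{2K}$ gives $a_{p,K}(2)\ge a_{p,K}(1)$. Also $a_{p,K}(K+1)\le a_{p,K}(K)$. This is clear for $K\le p$, and for $K>p$ it follows from
$$(K+1)\big(h_{p,K}(K+1)-h_{p,K}(K)\big)=\Big(1+\frac1K\Big)\theta^{K-q}\le\frac3{2e}<1-\frac1e\le a_{p,K}(K).$$
So we may move the index given by Lemma 1(2) to the nearest point of $[2,K]$. ∎

We need a version of the $\alpha$-lists of [3] that keeps track of sizes. A *$p$-list* for bin $s$ with respect to $A$ is a family $L$ of blocks of $s$, each of size at most $J$, with the following property. For every block $T$ of $s$ and every $1\le j\le J$, some $B\in L$ satisfies
$$|B|\le j\quad\text{and}\quad g(B)\ge h_{p,|T|}(j)\,g(T).\tag{4}$$
By Lemma 1(2), this implies
$$\max_{B\in L}\frac{g(B)}{|B|+\lambda}\ge\alpha_p\,\frac{g(T)}{|T|+\lambda}.\tag{5}$$

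## 3 Greedy algorithms

In this section instances are $\lambda$-uniform and $\alpha=\alpha_p$. We assume that a $p$-list for bin $s$ can be built with $O(|X_s|^p)$ queries, which we prove in Section 4.

The first algorithm is for unit costs, where we may assume that $k\ge2$ is an integer. A greedy algorithm can waste one unit of budget at its last step. We recover this unit by making every other step gain at least $2R/k$. To this end we discount singletons: the *score* of a block $B$ is $\alpha g(B)/2$ if $|B|=1$, and $g(B)/(|B|+1)$ otherwise.

> **Algorithm 1.** Set $A=\emptyset$ and $b=k$. While $b\ge2$ and $A\ne X$:
> 1. Build a $p$-list for every bin. Among the listed blocks of size at most $k-1$, let $B$ have maximum score.
> 2. If $|B|+1>b$, replace $B$ by a subset of size $b-1$ that maximizes $g$.
> 3. Add $B$ to $A$ and decrease $b$ by $|B|+1$.
>
> Return $A$.

**Theorem 3.** For unit costs and every budget, Algorithm 1 has ratio $\rho_p$ and uses $O(kN^p)$ queries.

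*Proof.* Feasibility and the query bound are immediate. We may assume that the final residual is positive. By Lemmas 1 and 2, $3\alpha\ge2$.

Consider one iteration. By (1), there is a block $T$ of size $K\le k-1$ with $g(T)\ge(K+1)R/k$. If $K=1$, then (4) gives a listed singleton with gain at least $2R/k$. If $K\ge2$, take $j$ from Lemma 2. Then (4) gives a listed block of size at most $j$ with gain at least $\alpha(j+1)R/k\ge2R/k$. In both cases the maximum score is at least $\alpha R/k$.

Let $B$ be the block chosen in step 1, and put $u=kg(B)/R$. By the definition of the score, $u\ge2$ and $u\ge\alpha(|B|+1)$. Recall that $-\ln(1-z)\ge z/(1-z/2)$ for $0\le z<1$. So, if $B$ is added in full, $\ln R$ decreases by
$$-\ln\Big(1-\frac uk\Big)\ge\frac{u}{k-u/2}\ge\frac{\alpha(|B|+1)}{k-1}.$$
If $B$ is truncated, then by (2) and $|B|\le k-1$ the gain is at least
$$\frac{b-1}{|B|}\cdot\frac{\alpha(|B|+1)R}{k}\ge\frac{\alpha(b-1)}{k-1}R.$$
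In that case $\ln R$ decreases by at least $\alpha(b-1)/(k-1)$.

The algorithm ends either with a truncation or with at most one unit of budget left. In both cases the decreases sum to at least $\alpha$. So the final residual is at most $e^{-\alpha}f(O)$. ∎

The second algorithm removes the factor $k$ from the query bound. Once a bin is open, its elements can be handled one at a time, so each bin needs at most one list per threshold. Let $\mu=\max_xf(\{x\})$. We may assume that $\mu>0$, and that $k<(\lambda+1)N$, since otherwise $X$ is feasible.

> **Algorithm 2.** Set $A=\emptyset$. For $\tau=\mu,(1-\epsilon)\mu,(1-\epsilon)^2\mu,\dots$, as long as $\tau\ge\frac{\mu}{12k}$, process each bin $s$ as follows:
> 1. If $A\cap X_s=\emptyset$, build a $p$-list for $s$. If it contains a block with $g(B)\ge\tau(|B|+\lambda)$, add one such block to $A$.
> 2. If now $A\cap X_s\ne\emptyset$, scan $X_s\setminus A$ once, adding each element whose current gain is at least $\tau$.
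>
> If an addition would exceed the budget, stop without making it. Return $A$.

**Theorem 4.** Let $0<\epsilon\le\frac12$ and $k\ge(J+\lambda)/\epsilon$. Algorithm 2 has ratio $\rho_p-2\epsilon$ and uses $O(\epsilon^{-1}N^p\log N)$ queries. For unit costs, these bounds are achievable for every budget.

*Proof.* There are $O(\epsilon^{-1}\log N)$ thresholds, and each uses $O(\sum_s|X_s|^p)=O(N^p)$ queries.

Suppose that the pass with threshold $\tau$ is complete, and let $T$ be a block of a bin $s$. If $s$ is open, then $g(T)\le\tau|T|$ by step 2 and submodularity. Otherwise $g(T)\le\tau(|T|+\lambda)/\alpha$, by step 1, (5) and submodularity. By (1), we have $R\le\tau k/\alpha$ from then on. Initially $R\le k\mu$. Hence every addition gains at least $(1-\epsilon)\alpha R/k$ per unit of cost.

If all passes are completed, the last threshold is below $\frac\mu{6k}$. Then
$$R\le\frac\mu{6\alpha}\le\frac{f(O)}3\le e^{-\alpha}f(O).$$
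Otherwise $c(A)>k-J-\lambda\ge(1-\epsilon)k$, and so
$$R\le e^{-\alpha(1-\epsilon)^2}f(O)\le(e^{-\alpha}+2\epsilon)f(O).$$
For unit costs and $k<(J+1)/\epsilon$, use Algorithm 1. ∎

## 4 Computing a $p$-list

For every $Y\subseteq X_s\setminus A$ with $|Y|\le q$, start from $Y$ and repeatedly add a new element of $X_s\setminus A$ of largest marginal gain. Stop when the set has $J$ elements or the bin is exhausted. Put into $L$ every set obtained after an addition.

**Lemma 5.** This procedure builds a $p$-list with $O(|X_s|^p)$ queries.

*Proof.* There are $O(|X_s|^q)$ starting sets, and each uses $O(J|X_s|)$ queries. Fix a block $T$ of size $K$ and an index $j\le J$, and let $i=\min\{j,K\}$.

Suppose that $i\le p$. Then $h_{p,K}(j)=i/K$, and by (2) some $i$-element subset of $T$ has gain at least $(i/K)g(T)$. Remove one of its elements and use the rest as $Y$. The first set obtained from $Y$ satisfies (4).

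Suppose that $i>p$. By (2), some $Y\subseteq T$ has $|Y|=q$ and $g(Y)\ge(q/K)g(T)$. Any $B\supseteq Y$ misses at most $K-q$ elements of $T$. So each addition multiplies $\max\{g(T)-g(B),0\}$ by at most $\theta$. After $j-q$ additions, or earlier if the bin is exhausted, this quantity is at most $(1-q/K)\theta^{j-q}g(T)$. This gives (4). ∎

## 5 A matching lower bound

In this section, $K>p$ attains the infimum defining $\alpha_p$, and $h=h_{p,K}$. Thus
$$h(j)\le\alpha_p\,\frac{j+\lambda}{K+\lambda}\qquad\text{for all }j\ge1.\tag{6}$$
We first hide $K$ elements inside a bin, and then hide the bins that contain such elements.

Call a set function a *deficit* if it is nonnegative, nonincreasing and supermodular.

**Lemma 6.** The product of two deficits is a deficit. If $z$ is monotone submodular and $\varphi$ is nonnegative, nonincreasing and convex on an interval containing the range of $z$, then $\varphi\circ z$ is a deficit. In particular, if $F$ is a deficit and $\eta\ge0$, then $\max\{\eta,F\}$ is a deficit.

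*Proof.* For deficits $F$ and $G$, adding an element $x$ to $A$ decreases $FG$ by
$$\big(F(A)-F(A+x)\big)G(A)+F(A+x)\big(G(A)-G(A+x)\big).$$
All four factors are nonnegative and nonincreasing in $A$, which proves the first claim. The second holds because $\varphi(y)-\varphi(y+d)$ is nonincreasing in $y$ and nondecreasing in $d\ge0$. For the third, take $z=-F$ and $\varphi(y)=\max\{\eta,-y\}$. ∎

Fix $0<\eta\le\frac14$. Let $V$ be a set of $D$ elements, and let $T\subseteq V$ have size $K$. For $A\subseteq V$, put $i=|A\cap T|$ and $j=|A\setminus T|$, and define
$$u_T(A)=\begin{cases}1-h(i+j)&\text{if }i\le p,\\[2pt](1-i/K)\,\theta^{\,j}&\text{if }i\ge q.\end{cases}$$
The two expressions agree for $i=q$ and $i=p$. Define also
$$z_T(A)=1-\max\{\eta,u_T(A)\},\qquad z_0(A)=\min\{h(|A|),1-\eta\}.$$

**Lemma 7.** The functions $z_T$ and $z_0$ are monotone submodular and vanish on $\emptyset$, and $z_T(T)=1-\eta$. For every fixed $A\subseteq V$ and a uniformly random $T$,
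$$\Pr[z_T(A)\ne z_0(A)]\le C\,D^{-(p+1)},$$
where $C$ depends only on $p$, $K$ and $\eta$.

*Proof.* Each of the two expressions for $u_T$ is a deficit on its own, by Lemma 6. Monotonicity and supermodularity can be checked on quadruples $A,A+x,A+x',A+x+x'$. These involve at most three consecutive values of $i$, which are all at most $p$ or all at least $q$. So a single expression applies to the whole quadruple. Hence $u_T$ is a deficit and $z_T$ is monotone submodular. The other claims of the first sentence are immediate.

For $i\ge q$, Bernoulli's inequality gives $1-i/K\le(1-q/K)\theta^{i-q}$. Therefore $z_0\le z_T\le1-\eta$. Choose $t_0$ with $h(t_0)\ge1-\eta$. Then $z_T(A)\neq z_0(A)$ requires both $|A|<t_0$ and $|A\cap T|\ge p+1$. By a union bound, this has probability at most $(t_0K/D)^{p+1}$. ∎

We now build the instance. Let
$$\ell=\big\lceil2(p+1)\eta^{-2}\ln D\big\rceil,\qquad w=\big\lceil2\eta^{-1}\ln(1/\eta)\big\rceil,\qquad k=\ell(K+\lambda).$$
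There are $\ell$ groups of $w$ bins, and each bin has its own $D$ elements. Independently in each group, choose a uniformly random *special* bin $s$ and a uniformly random $K$-element set $T_s\subseteq X_s$. Put
$$y(A)=\frac1\ell\sum_{s\text{ special}}z_{T_s}(A\cap X_s),\qquad v(A)=\frac1\ell\sum_{s\text{ not special}}z_0(A\cap X_s),$$
and let $Z(A)=\frac1\ell\sum_{s\in S}z_0(A\cap X_s)$.

Let $\psi(y)=e^{-y}$ on $[0,\eta]$, and continue it along its tangent, $\psi(y)=e^{-\eta}(1+\eta-y)$, on $[\eta,1]$. This function is positive, decreasing and convex, and $\psi(y)\le e^{-y}$. The objective $f$ and a reference function $f_0$ are
$$f(A)=1-\max\big\{\eta,\ \psi(y(A))\,e^{-v(A)}\big\},\qquad f_0(A)=1-\max\big\{\eta,\ e^{-Z(A)}\big\}.$$
Both vanish on $\emptyset$, and both are monotone submodular by Lemma 6. The function $f_0$ does not depend on the random choices.

**Lemma 8.** The following hold.

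1. The optimum for $f$ is at least $1-2\eta$.
2. Every feasible $A$ satisfies $f_0(A)\le\rho_p$.
3. Every fixed $A\subseteq X$ satisfies $\Pr[f(A)\ne f_0(A)]\le\delta$, where $\delta=(C\ell+1)D^{-(p+1)}$.

*Proof.* The union of the sets $T_s$ costs $k$ and has $y=1-\eta$ and $v=0$. Since $\psi(1-\eta)\le2\eta$, the first claim follows. Summing (6) over the bins that $A$ meets gives
$$Z(A)\le\frac{\alpha_p\,c(A)}{\ell(K+\lambda)}\le\alpha_p,$$
which proves the second.

For the third, let $y_0=\frac1\ell\sum_{s\text{ special}}z_0(A\cap X_s)$, so that $y_0+v(A)=Z(A)$. By Lemma 7, we have $y(A)=y_0$ except with probability $C\ell D^{-(p+1)}$.

Suppose first that $Z(A)\ge\ln(1/\eta)$. If $y(A)=y_0$, then $\psi(y(A))e^{-v(A)}\le e^{-Z(A)}\le\eta$, so both functions equal $1-\eta$.

Suppose now that $Z(A)<\ln(1/\eta)$. The variable $y_0$ is an average of $\ell$ independent variables in $[0,1]$, and $\mathbb E\,y_0=Z(A)/w\le\eta/2$. Hoeffding's inequality gives
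$$\Pr[y_0>\eta]\le e^{-\ell\eta^2/2}\le D^{-(p+1)}.$$
If $y(A)=y_0\le\eta$, then $\psi(y(A))e^{-v(A)}=e^{-Z(A)}$, and again $f(A)=f_0(A)$. ∎

**Theorem 9.** Fix $\lambda>0$, $p\ge1$ and $\epsilon>0$. Every randomized algorithm with expected ratio $\rho_p+\epsilon$ on $\lambda$-uniform instances makes $\Omega(N^{p+1}/\log^{p+2}N)$ queries in the worst case. This holds already for disjoint bins and $k=\Theta(\log N)$.

*Proof.* We may assume that $\rho_p+\epsilon\le1$. Take $\eta=\epsilon/4$, and suppose that the algorithm makes at most $Q$ queries.

Fix its random bits and run it on $f_0$. This determines at most $Q$ queried sets and a feasible output. By Lemma 8(3), with probability at least $1-(Q+1)\delta$ the function $f$ agrees with $f_0$ on all these sets. In that event the run on $f$ is identical, and its output has value at most $\rho_p$. Since $f\le1$, averaging over the random bits gives
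$$(\rho_p+\epsilon)(1-2\eta)\le\rho_p+(Q+1)\delta.$$
Hence $Q+1\ge\frac{\epsilon}{2\delta}=\Omega(D^{p+1}/\log D)$. Finally, $N=\ell wD=\Theta(D\log D)$. Other values of $N$ are obtained by adding worthless elements. ∎

Theorems 4 and 9 give the hierarchy stated in Section 1.1. The budget in Theorem 9 tends to infinity, so the two theorems also match for every $\lambda$ on large budgets. Since $\rho_p<1-\frac1e$ for all $p$, no polynomial number of queries guarantees the ratio $1-\frac1e$.

## 6 Non-uniform costs

We now determine the query exponent for $\lambda$-bounded instances as the ratio approaches $1-\frac1e$. We first estimate the thresholds.

**Lemma 10.** For fixed $\lambda>0$ and $p\to\infty$, we have $\alpha_p=1-\frac\lambda p+O(p^{-5/4})$.

*Proof.* For $K>p$ we have $a_{p,K}(p)\ge\frac p{p+\lambda}$, which gives the lower bound.

For the upper bound, take $K=q+\lceil p^{3/2}\rceil$ and $j_0=q+\lceil p^{3/4}\rceil$. By (3), the increments of $Kh_{p,K}$ from $j_0$ onwards are at most $\theta^{j_0-q}=1-\Theta(p^{-3/4})$. For large $p$, this is less than $\frac{j_0}{j_0+\lambda}$. Since also $Kh_{p,K}(j)\le j$, we get
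$$\frac{Kh_{p,K}(j)}{j+\lambda}\le\frac{j_0}{j_0+\lambda}\qquad\text{for all }j.$$
Therefore $\alpha_p\le\big(1+\frac\lambda K\big)\frac{j_0}{j_0+\lambda}=1-\frac\lambda p+O(p^{-5/4})$. ∎

For the algorithm we combine the small blocks of [1, 3] with the enumeration of [10, 19]. The point is that only $r=\lceil e(\lambda+1)\rceil$ elements need to be guessed, independently of the block size. Elements of cost zero lie in bins of cost zero, so we take them at the start and assume that $c(x)>0$ for all $x$. Write $c_A(B)=c(A\cup B)-c(A)$.

> **Algorithm 3.** For each feasible set $Y$ of size $r$:
> 1. Set $A=Y$ and $\mu=f(Y)/r$. Discard, for this run, each $x\notin Y$ with $g(\{x\})>\mu$.
> 2. While a block remains, choose a block $B$ of size at most $p$ that maximizes $d=g(B)/c_A(B)$. If $A\cup B$ is feasible, add $B$. Otherwise add a most valuable subset of $B$ that keeps $A$ feasible, and end the run.
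>
> Return the best of these solutions and of all feasible sets of size at most $r$.

**Theorem 11.** On $\lambda$-bounded instances, Algorithm 3 has ratio $1-e^{-\beta}$, where $\beta=\frac p{p+\lambda}$, and uses $O(N^{p+r+1})$ queries.

*Proof.* The query bound is immediate. Assume that $|O|>r$, order $O$ greedily by marginal gain, and consider the run in which $Y$ consists of its first $r$ elements. No element of $O$ is discarded. We may assume that the final residual is positive, so the run ends with a block that does not fit. Let $k'=k-c(Y)>0$.

We claim that $d\ge\beta R/k'$ at each step. The nonempty sets $(O\cap X_s)\setminus A$ have total marginal cost at most $k'$. By (1), one of them, say $T$, has $g(T)\ge c_A(T)R/k'$. If $|T|\le p$, the claim follows. Otherwise let $B$ be a uniformly random $p$-element subset of $T$. Since the instance is $\lambda$-bounded, $c_A(B)\le(1+\lambda/p)\,\bar c(B)$. Hence
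$$\mathbb E\,c_A(B)\le\frac{p}{\beta|T|}\,c_A(T),$$
and the claim follows from (2).

Consider the last step, with remaining budget $b$ and chosen block $B\subseteq X_s$. Order $B$ greedily by marginal gain divided by $c(x)$, and let $B_i$ be the prefix of length $i$. These quotients are nonincreasing, so $g(B_i)\ge d\,\bar c(B_i)$ for all $i$. In particular,
$$d\,c(s)\le\lambda d\,\bar c(B_1)\le\lambda g(B_1)\le\lambda\mu.$$
Let $B_i$ be the shortest prefix that does not fit. Then $\bar c(B_i)>b-c(s)$, and so
$$g(B_{i-1})\ge g(B_i)-\mu\ge db-(\lambda+1)\mu.$$

The costs of the earlier steps, together with $b$, sum to $k'$. Thus the final residual is at most
$$e^{-\beta}\big(f(O)-f(Y)\big)+\frac{\lambda+1}{r}f(Y)\le e^{-\beta}f(O).\qquad∎$$

**Corollary 12.** Fix $\lambda>0$. Let $E(\epsilon)$ be the infimum of all $t$ such that $O(N^t)$ queries suffice for the ratio $1-\frac1e-\epsilon$ on $\lambda$-bounded instances. Then $E(\epsilon)=(1+o(1))\frac{\lambda}{e\epsilon}$ as $\epsilon\to0$, for both deterministic and randomized algorithms.

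*Proof.* By Lemma 10, both $\rho_p$ and $1-e^{-p/(p+\lambda)}$ equal $1-\frac1e-(1+o(1))\frac{\lambda}{ep}$. Apply Theorems 9 and 11. ∎

## 7 Explicit coverage functions

In this section, each element is an explicitly listed subset of a weighted universe, and $f(A)$ is the weight of the union. We use one hypothesis and one known theorem.

**Gap-ETH [5, 15].** There are $\delta_0,\gamma>0$ such that no algorithm running in time $O(2^{\delta_0M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from *$\gamma$-far* ones, in which every assignment violates at least $\gamma M$ clauses.

**Feige's theorem [7], in the form of [8].** For every $\eta>0$, there is a polynomial-time map from 3-CNF formulas to a family $\mathcal F$ of subsets of a universe $U$ and an integer $t$, with the following properties. If the formula is satisfiable, some $t$ sets cover $U$. Otherwise, for every $i$, any $i$ sets cover at most a fraction $1-e^{-i/t}+\eta$ of $U$.

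The usual statement has $(1-1/t)^i$ in place of $e^{-i/t}$, and bounds $i/t$ by an arbitrary constant. Our form follows because the bound is trivial for $i\ge t\ln(1/\eta)$, and instances with bounded $t$ can be solved by exhaustive search.

Feige's instance will hide the good bins, and the next lemma hides the good elements of a bin. By standard padding, which changes $\delta_0$ and $\gamma$ by absolute constant factors for large $M$, we assume that each clause has three distinct variables and that $K$ divides $M$. Let $\zeta=\gamma^2/32$.

**Lemma 13.** Fix $K\ge3/\zeta$. From a formula one can construct, in time $2^{3M/K}M^{O(1)}$, a probability space $W$ with $M^{O(1)}$ points and a family of at most $K2^{3M/K}$ events with the following properties.

1. If the formula is satisfiable, some $K$ events cover $W$.
2. If it is $\gamma$-far, the union of any $j$ events has probability at most $\big(1-\frac\zeta K\big)\frac{j+1}{K+1}$.

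*Proof.* A point of $W$ is a triple $(x,C_0,C_1)$. The variable $x$ is chosen with probability proportional to its number of occurrences. Then $C_0$ and $C_1$ are independent uniform clauses containing $x$. Thus each pair $(x,C_b)$ is a uniformly random occurrence.

Split the clauses into $K$ equal groups. For each group $G$ and each assignment $\sigma$ to its variables that satisfies all its clauses, create the event
$$\{(x,C_0,C_1):\ \text{for some }b\in\{0,1\},\ C_b\in G\text{ and }\sigma(x)=b\}.$$
Its two parts, for $b=0$ and $b=1$, are disjoint and have total probability $1/K$. The $K$ restrictions of a satisfying assignment give events that cover $W$.

Now let the formula be $\gamma$-far, choose $j$ events, and let $\kappa$ be the probability of their union. Let $P_b(x)$ be the set of clauses containing $x$ that lie in the group of a chosen pair $(G,\sigma)$ with $\sigma(x)=b$. Let $\pi_b(x)$ be its fraction among the clauses containing $x$. Then
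$$\kappa=\mathbb E[\pi_0+\pi_1-\pi_0\pi_1],\qquad\mathbb E[\pi_0+\pi_1]\le j/K.$$
Assign to each $x$ a value $\tau(x)=b$ that maximizes $\pi_b(x)$. The clauses violated by $\tau$ are of two kinds.

- The clause lies in a group with no chosen event. Suppose that such groups contain a fraction $\nu$ of the clauses. By Jensen's inequality, both $C_0$ and $C_1$ lie in such groups with probability at least $\nu^2$. These points are uncovered, so $\nu\le\sqrt{1-\kappa}$.
- The clause lies in the group of a chosen pair $(G,\sigma)$. Since $\sigma$ satisfies it, it belongs to $P_{1-\tau(x)}(x)$ for one of its variables $x$. The fraction of these clauses is at most $3\,\mathbb E\min\{\pi_0,\pi_1\}\le3\sqrt{\mathbb E[\pi_0\pi_1]}\le3\sqrt{j/K-\kappa}$.

Hence $\gamma\le\sqrt{1-\kappa}+3\sqrt{j/K-\kappa}$, which gives $\kappa\le\max\{1,j/K\}-2\zeta$.

If $j\le(1-\zeta)K$, then $\kappa\le j/K$ gives
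$$\kappa\,\frac{K+1}{j+1}\le1-\frac{K-j}{K(j+1)}\le1-\frac\zeta K.$$
Otherwise $j/K\ge\kappa+\zeta\ge(1+\zeta)\kappa$. Since $K\ge3/\zeta$, this gives
$$\kappa\,\frac{K+1}{j+1}\le\frac{1+1/K}{1+\zeta}\le1-\frac\zeta K.\qquad∎$$

**Theorem 14.** Assume Gap-ETH. There is $a>0$ such that, for every sufficiently small $\epsilon>0$, no algorithm running in time $O(I^{a/\epsilon})$ achieves the ratio $1-\frac1e-\epsilon$ for unit-cost GBSM with weighted coverage functions, where $I$ is the input length.

*Proof.* Apply Feige's theorem with $\eta=\epsilon$ and Lemma 13 with $K=\lfloor\zeta/(3e\epsilon)\rfloor$ to the same formula. The universe is $U\times W$, weighted by the product of the uniform measure on $U$ and the measure on $W$. There is one bin for each $F\in\mathcal F$. For each event $H$ of Lemma 13, this bin has an element covering $F\times H$. The budget is $t(K+1)$. If the formula is satisfiable, the optimum is $1$.

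Suppose that the formula is $\gamma$-far, and fix a feasible solution. For $\omega\in W$, let $i(\omega)$ count the bins from which the solution takes an element whose event contains $\omega$. Summing Lemma 13(2) over the open bins gives $\mathbb E\,i(\omega)\le(1-\zeta/K)t$. By Feige's theorem and concavity, the value of the solution is at most
$$\mathbb E\big[1-e^{-i(\omega)/t}\big]+\epsilon\le1-e^{-1+\zeta/K}+\epsilon\le1-\frac1e-2\epsilon.$$

So an algorithm with ratio $1-\frac1e-\epsilon$ distinguishes the two cases. For fixed small $\epsilon$, we have $I\le2^{3M/K}M^{O(1)}$ and $K\ge\zeta/(6e\epsilon)$. Choose $a<\delta_0\zeta/(18e)$ and take $\epsilon\le a$. Then the construction and the algorithm together take time $2^{18eaM/\zeta}M^{O(1)}=O(2^{\delta_0M})$, contradicting Gap-ETH. ∎

## 8 Conclusion

With unit costs, the best ratio for GBSM is a step function of the query exponent, with a step at every positive integer. The enumeration of small sets in [1, 3] is therefore unavoidable: an exponent of order $1/\epsilon$ is needed to come within $\epsilon$ of $1-\frac1e$.

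Three questions remain open. For $\lambda\ne1$, we matched the lower bound at each fixed $p$ only for uniform costs and budgets above a constant, and we do not know whether small budgets or unequal costs lower the steps. At the ratio $\rho_p$ itself, Theorem 3 uses $O(kN^p)$ queries, and the factor $k$ may be avoidable. For explicit coverage functions we determined only the order of the exponent, so a subquadratic algorithm might beat $1-e^{-35/48}$ there.
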